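# Adapting to an unknown noise in linear mixed models: how many visits give the direct rate for the slope density?

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the density of the random slope in a linear mixed model from $N$ individuals, each seen at $J+1$ times with step $\Delta$. For a known noise with nonvanishing characteristic function, Dion (2014) reached the direct-observation rate $N^{-2b/(2b+1)}$ on Sobolev balls of regularity $b$ when $J\Delta\gtrsim N^{1/(2b+1)}$. We build an estimator which knows neither the noise law nor $b$. For $J\ge3$ and any i.i.d. noise, it satisfies an oracle inequality with leading constant arbitrarily close to one, and $J^{3/2}\Delta\gtrsim N^{1/(2b+1)}$ suffices for the direct rate.

Suppose further that the noise has a density, tail probabilities $O(1/x)$, and a Hellinger modulus $\omega_J$ satisfying a growth condition. As $J\to\infty$, the estimator reaches the direct rate if and only if $J\Delta/\omega_J\gtrsim N^{1/(2b+1)}$. It reaches Pinsker's constant if and only if the ratio of the two sides tends to infinity. Both conditions remain necessary for estimators which know the noise. If the Fisher information is also finite, the estimator attains the known-noise minimax constant on the boundary.

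**Keywords.** Deconvolution, Hellinger modulus, linear mixed models, oracle inequality, unknown noise.

## 1 Introduction

Individual $k\in\{1,\dots,N\}$ is measured at the times $t_j=j\Delta$, $j\in\{0,\dots,J\}$, which we call visits, according to
$$Y_{k,j}=\alpha_k+\beta_kt_j+\epsilon_{k,j}.\tag{1}$$
The pairs $(\alpha_k,\beta_k)$ are i.i.d. The errors $\epsilon_{k,j}$ are i.i.d. and independent of these pairs. Our target is the density $f$ of $\beta_k$, which describes how the speed of evolution varies in the population. The law of the intercept, and its dependence on the slope, are unrestricted.

With few visits this is a deconvolution problem. It is treated as such by Comte and Samson (2012) and Mabon (2015), and in related panel models by Horowitz and Markatou (1996), Arellano and Bonhomme (2012) and Botosaru and Powell (2026). Deconvolution rates depend on the noise and can be logarithmic. Dion (2014) showed that a long follow-up removes this loss. Her Theorems 3 and 7 give oracle inequalities with a variance of the same order as for observed slopes, for frequency cut-offs up to $J\Delta$. They require a known noise density with nonvanishing characteristic function.

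We ask how many visits are really needed, and whether the answer changes when the noise is unknown. A single construction gives the following results.

- For every noise law, cut-offs up to the order $J^{3/2}\Delta$ are allowed (Theorem 1, Corollaries 2 and 3). The noise need not have moments, a density, or a nonvanishing characteristic function.
- Under a tail condition and a growth condition on the Hellinger modulus, we find the exact order of the number of visits needed. It is the same whether the noise is known or not (Theorem 4). For instance, $J\Delta$ is replaced by $J^{3/2}\Delta$ for Gaussian noise and by $J^2\Delta$ for uniform noise.
- Under the tail condition and finite Fisher information, ignoring the noise costs nothing at the threshold, even in the constant (Theorem 5).
- The growth condition can be replaced by a mild continuity condition. Ignoring the noise then costs at most a factor four in the number of visits (Theorem 6).

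The method rests on an exact symmetry. Apply an equivariant slope estimator to the even visits, and to the odd visits read backwards in time. The combined error has a nonnegative characteristic function, which can be estimated without bias however nonlinear the slope estimator is. We can therefore choose the slope estimator from the data, frequency by frequency, in a very large collection.

Section 2 contains the construction and the results. Section 3 relates them to earlier work, Section 4 treats usual noise laws, and Section 5 discusses limitations. All proofs are in Section 6.

## 2 Construction of the estimator, risk bound and optimality results

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$ and $g^*(u)=\int e^{iux}g(x)dx$. The function $f_m$ is defined by $f_m^*=f^*\mathbf 1_{[-m,m]}$. On $[0,\infty)$ we use the scalar product $\langle F,F'\rangle=\pi^{-1}\int_0^\infty F\overline{F'}$ and its norm $\|\cdot\|_*$, so that $\|g\|=\|g^*\|_*$ for real $g$. Throughout, $J\ge3$ and $n=\lfloor (J+1)/2\rfloor$.

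### 2.1 Two statistics per individual

A *rule of frequency* $v$ on $\mathbb R^r$ is a complex Borel function $\psi$ such that $|\psi|\le1$ and
$$\psi\big((x_j+a+cj)_{0\le j<r}\big)=e^{ivc}\psi(x)\qquad\text{for all }x\in\mathbb R^r,\ a,c\in\mathbb R.$$
An example is $e^{ivT}$, where $T$ is an equivariant slope estimator. Put
$$X_k=(Y_{k,0},Y_{k,2},\dots,Y_{k,2n-2}),\qquad X'_k=(Y_{k,1},Y_{k,3},\dots,Y_{k,2n-1}),$$
and let $\check X'_k$ be $X'_k$ in reverse order. For a rule $\psi$ of frequency $u/(4\Delta)$ on $\mathbb R^n$, define
$$A_k(\psi)=\psi(X_k)\overline{\psi(\check X'_k)},\qquad B_k(\psi)=\mathrm{Re}\,\big[\psi(X_k)\overline{\psi(X'_k)}\big].$$
The linear trends in $X_k$, $X_k'$ and $\check X'_k$ have increments $2\Delta\beta_k$, $2\Delta\beta_k$ and $-2\Delta\beta_k$. Hence $e^{-iu\beta_k}A_k(\psi)$ and $B_k(\psi)$ depend only on the errors. Reversing an i.i.d. vector does not change its law, so
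$$\mathbb E[A_k(\psi)]=\lambda_\psi f^*(u),\qquad \mathbb E[B_k(\psi)]=\lambda_\psi,\qquad\lambda_\psi:=|\mathbb E\,\psi(\epsilon_{1,0},\dots,\epsilon_{1,n-1})|^2.\tag{2}$$

### 2.2 The collection of rules

Fix $\delta\in(0,1/8]$ and suppose that $N\ge\delta^{-6}$. For smaller $N$ we set $\hat f=0$. Let $D\ge1$ be the largest integer with $6D^{4D+2}\le e^{\delta^5N/4}$. Let $\mathcal H$ be the set of probability densities proportional to
$$\sum_{i=-D}^{D-1}z_i^2\,\mathbf 1_{[i/d,(i+1)/d)},\qquad d\in\{1,\dots,D\},\quad z_i\in\{1,\dots,D^2\}.$$

For $r\ge2$ and $x\in\mathbb R^r$, the slope estimator of Theil (1950) based on disjoint pairs is
$$T(x)=\mathrm{median}\{(x_{j+p}-x_j)/p:\ 0\le j<p\},\qquad p=\lfloor r/2\rfloor.$$
For a density $g$, in the spirit of Pitman (1939), let $\psi_{g,r,v}=\Psi/|\Psi|$, where
$$\Psi(x)=\iint e^{ivc}\prod_{j=0}^{r-1}g(x_j-a-cj)\,da\,dc.$$
We set $\psi_{g,r,v}(x)=0$ if the integral vanishes or does not converge absolutely. This is a rule of frequency $v$.

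For $u\ge0$ and $v=u/(4\Delta)$, the collection $\mathcal D(u)$ consists of the following rules of frequency $v$ on $\mathbb R^n$:

- the rules $e^{ivT(x)}$ and $e^{iv(x_{n-1}-x_0)/(n-1)}$;
- the rules $\psi_{g,r,v/p_r}(x_0,x_{p_r},\dots,x_{(r-1)p_r})$, where $g\in\mathcal H$, $2\le r\le n\wedge D$ and $p_r=\lfloor n/r\rfloor$.

The size $M$ of this list satisfies $3M\le 6D^{4D+2}\le e^{\delta^5N/4}$. The noise enters our risk bound only through
$$\Lambda(u)=\max_{\psi\in\mathcal D(u)}\lambda_\psi\in[0,1].$$

### 2.3 Adaptive estimator and oracle risk bound

Split the individuals into groups $G_1,G_2,G_3$ of size $N_0=\lceil\delta N\rceil$ and a group $G_4$ of size $N_1=N-3N_0\ge(1-4\delta)N$.

*Choice of the rule.* For each $u\ge0$, let $\hat\psi_u$ be the first maximizer of $\sum_{k\in G_1}B_k(\psi)$ in $\mathcal D(u)$.

*Deconvolution.* Put
$$\hat\lambda(u)=\frac1{N_0}\sum_{k\in G_2}B_k(\hat\psi_u),\qquad V_k(u)=\frac{A_k(\hat\psi_u)}{\hat\lambda(u)}\mathbf 1_{\hat\lambda(u)\ge\delta}.$$
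Let $y$ and $y'$ be the averages of the functions $V_k$ over $G_4$ and $G_3$ respectively.

*Smoothing.* Let $u_0=0$ and $u_j=(1+\delta^3)^{j-1}$ for $j\ge1$. For each block $U_j=[u_j,u_{j+1})$ with $u_j\le N$, put
$$e_j=\frac{y\mathbf 1_{U_j}}{\|y\mathbf 1_{U_j}\|_*},\qquad c_j=\langle y',e_j\rangle,\qquad s_j=\sqrt{\delta|U_j|/N},$$
with $0/0=0$. The estimator is
$$\hat f(x)=\frac1\pi\,\mathrm{Re}\int_0^\infty e^{-iux}\hat F(u)\,du,\qquad \hat F=\sum_jc_j\mathbf 1_{|c_j|>2s_j}\,e_j.\tag{3}$$

**Theorem 1.** *Let $J\ge3$, $0<\delta\le1/8$, $N\ge\delta^{-6}$ and $f\in\mathbb L^2(\mathbb R)$. The noise law is arbitrary. Let $m\in[1,N]$ be such that $\Lambda\ge2\delta$ on $[0,2m]$. For every nonincreasing $w:[0,\infty)\to[0,1]$ vanishing on $(m,\infty)$,*
$$\mathbb E\|\hat f-f\|^2\le\frac{1+C\delta}{\pi}\int_0^\infty\Big[(1-w)^2|f^*|^2+\frac{w^2}{N\Lambda^2}\Big]du+\frac{C\delta m}N+\frac{C(1+\|f\|^3)}{\delta^{16}N},\tag{4}$$
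*where $C$ is a numerical constant.*

With $\Lambda=1$, the integral is the usual risk bound for the filter $w$ applied to observed slopes. The median rule alone gives the next result.

**Corollary 2.** *Let $J\ge3$, $f\in\mathbb L^2(\mathbb R)$ and $\delta=1/8$. Let $\sigma>0$ be the length of an interval to which the noise gives probability at least $0.99$. With a numerical constant $C$,*
$$\mathbb E\|\hat f-f\|^2\le C\inf_{1\le m\le N\wedge\frac{J^{3/2}\Delta}{90\sigma}}\Big\{\|f-f_m\|^2+\frac mN\Big\}+\frac{C(1+\|f\|^3)}N.$$

### 2.4 The number of visits needed for the direct rate

From now on $b>0$, $L>0$, $\Delta$ and the noise law are fixed. We let $N\to\infty$ and $J=J_N\to\infty$, and we take $\delta=1/\log N$. Thus $\hat f$ depends on none of $b$, $L$ and the noise law.

Let $\mathcal A_b(L)$ be the set of densities with $\|f\|_b^2:=\int|f^*(u)|^2(1+u^2)^bdu\le L$. Put $m_N=N^{1/(2b+1)}$ and
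$$\widehat{\mathcal R}_N=N^{\frac{2b}{2b+1}}\sup\mathbb E\|\hat f-f\|^2,\qquad \mathcal R_N(r)=N^{\frac{2b}{2b+1}}\inf_{\tilde f}\,\sup\mathbb E\|\tilde f-f\|^2.$$
The suprema run over the laws of $(\alpha,\beta)$ with $f\in\mathcal A_b(L)$. The infimum runs over all estimators based on the $r$ visits $t_0,\dots,t_{r-1}$. These estimators *may depend on $b$, $L$ and the noise law*. Clearly $\mathcal R_N(J+1)\le\widehat{\mathcal R}_N$.

For $\tau\ge0$, define $\mu=\mu(\tau)>0$, $w_\tau$ and $P(\tau)$ by
$$2\int_0^\mu e^{\tau x^2}x^b(\mu^b-x^b)dx=L,\qquad w_\tau(x)=\Big(1-\frac{x^b}{\mu^b}\Big)_+,\qquad P(\tau)=\frac1\pi\int_0^\mu e^{\tau x^2}w_\tau(x)dx.\tag{5}$$
The number $P(0)$ is Pinsker's constant, the minimax constant for observed slopes (Pinsker, 1980; Golubev, 1992; Efromovich, 2008).

**Corollary 3.** *For every noise law, $\widehat{\mathcal R}_N=O(1)$ if $\liminf J^{3/2}\Delta/m_N>0$. Moreover $\limsup\widehat{\mathcal R}_N\le P(0)$ if $J^{3/2}\Delta/m_N\to\infty$.*

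An irregular noise allows fewer visits. When the noise has a density $q$, put
$$h(s)=\big\|\sqrt q-\sqrt{q(\cdot-s)}\big\|^2,\qquad \omega_r=\inf\{s>0:h(s)\ge1/r\},\qquad \rho_N=\frac{J\Delta}{\omega_J\,m_N}.$$
We call $\omega_r$ the Hellinger modulus, and we use two assumptions.

**(B1)** The noise has a density $q$, and $\mathbb P(|\epsilon_{1,0}|>x)=O(1/x)$ as $x\to\infty$.

**(B2)** There are $\gamma,C>0$ such that $h(s)\le C(s/t)^\gamma h(t)$ for $0<s\le t\le1$.

Assumption (B1) covers every density with a finite mean, as well as the Cauchy density. Assumption (B2) holds whenever $h(s)$ has the order of a positive power of $s$ times a power of $\log(1/s)$, as $s\to0$.

**Theorem 4.** *Under (B1) and (B2),*
$$\liminf\rho_N>0\iff\mathcal R_N(J+1)=O(1)\iff\widehat{\mathcal R}_N=O(1),$$
$$\rho_N\to\infty\iff\mathcal R_N(J+1)\to P(0)\iff\widehat{\mathcal R}_N\to P(0).$$

For a regular noise we also obtain the constant at the threshold.

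**Theorem 5.** *Assume (B1), and that $q$ is absolutely continuous with $\mathcal I=\int q'^2/q<\infty$. If $12m_N^2/(\mathcal IJ^3\Delta^2)\to\tau\in[0,\infty)$, then*
$$\lim\widehat{\mathcal R}_N=\lim\mathcal R_N(J+1)=P(\tau).$$

Without (B2) we have no formula for the threshold, but we can still compare $\hat f$ with estimators which know the noise.

**Theorem 6.** *Assume (B1), and that $h(s)=O(s^\gamma)$ as $s\downarrow0$ for some $\gamma>2/(6b+1)$. Let $r_N\to\infty$.*

*(i) If $\mathcal R_N(r_N)=O(1)$ and $J+1\ge4r_N$, then $\widehat{\mathcal R}_N=O(1)$.*

*(ii) If $\mathcal R_N(r_N)\to P(0)$ and $J+1\ge2r_N$, then $\widehat{\mathcal R}_N\to P(0)$.*

Since $h(s)\le\|q-q(\cdot-s)\|_1$, the condition on $h$ holds for every density of bounded variation when $b>1/6$.

## 3 Comparisons with previous results

The closest work is Dion (2014). Her oracle inequalities cover cut-offs up to $J\Delta$, with a variance multiplied by a constant depending on the known noise. For unknown noise she proves risk bounds at a fixed cut-off (her Propositions 11 and 13). Corollary 2 is adaptive, holds for every unknown noise, has numerical constants, and extends the range of cut-offs by a factor of order $\sqrt J$.

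For small $J\ge3$, her inequality is also recovered up to constants. Take $\Delta$ as the unit of time. Since $4(n-1)\ge J$, the second rule of $\mathcal D(u)$ gives $\Lambda\ge\min_{|v|\le2}|q^*(v)|^4$ on $[0,2J]$. This minimum is positive under her assumptions, so Theorem 1 applies on her whole range once $\delta$ is small enough.

It is known that a noise of small scale permits direct rates (Fan, 1992; Delaigle, 2008). In long panels, Okui and Yanagi (2020) study kernel smoothing of individual means and autocovariances under moment conditions. In those works the noisy version of each effect is given in advance. Here it is optimized, and our lower bounds concern all estimators based on the full trajectories.

For a single regression, adaptation to a regular unknown noise is classical (Bickel, 1982), and so are fast rates under a known singular noise (Ibragimov and Has'minskii, 1981). Compton and Valiant (2025) and Wang and Gao (2026) study adaptation to the Hellinger modulus for one location parameter, under shape constraints. We need neither symmetry nor a shape constraint, because (2) lets other individuals evaluate each rule.

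Several ingredients are borrowed.

- Learning the noise from contrasts within individuals appears in Horowitz and Markatou (1996), Delaigle, Hall and Meister (2008), Comte and Samson (2012), Kappus and Mabon (2014) and Dion (2014). The truncation of $\hat\lambda$ follows Neumann (1997).
- The smoothing step combines frequency blocks (Rigollet, 2006; Efromovich, 2008) with linear aggregation on a held-out sample (Rigollet and Tsybakov, 2007).
- The lower bound adapts the method of Pinsker (1980) and Golubev (1992). Lemma 12 uses the testing method of Le Cam (1973) and Birgé (1983).

## 4 Illustration on usual noise laws

All the laws in Table 1 satisfy (B1) and (B2), and their centering is irrelevant. By Theorem 4, the direct rate is attainable exactly when the last column is at least of order $N^{1/(2b+1)}$. The same estimator (3) attains it in every row.

**Table 1.** Thresholds given by Theorem 4.

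| Noise | Order of $h(s)$ | Order of $J\Delta/\omega_J$ |
|---|---|---|
| Gaussian, Laplace, logistic, Cauchy | $s^2$ | $J^{3/2}\Delta$ |
| Gamma with shape $2$ | $s^2\log(1/s)$ | $J^{3/2}(\log J)^{1/2}\Delta$ |
| Uniform, exponential | $s$ | $J^2\Delta$ |
| Gamma with shape $\nu<2$ | $s^\nu$ | $J^{1+1/\nu}\Delta$ |

These orders of $h$ are classical. For the Gamma laws they follow by splitting the integral at $2s$, since $\sqrt{q(x)}$ is proportional to $x^{(\nu-1)/2}e^{-x/2}$.

For $b=2$, Dion's condition asks for order $N^{1/5}$ visits. The exact order is $N^{2/15}$ for Gaussian noise and $N^{1/10}$ for uniform noise.

## 5 Concluding remarks

Under (B1) and (B2), knowing the noise does not reduce the order of the number of visits needed for the direct rate. We do not determine the minimax rate below the threshold, nor whether the factors $2$ and $4$ in Theorem 6 can be removed. The statements of Section 2.4 hold for each fixed noise law and are not claimed to be uniform in it.

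The constants have not been optimized, and exhaustive search in $\mathcal D(u)$ is not practical. Theorem 1 (with the corresponding $\Lambda$) and Corollaries 2 and 3 remain true if only the first two rules are kept. An efficient procedure with the properties of Theorem 4 remains to be found.

## 6 Proofs

### 6.1 Classical tools

We use Hoeffding's inequality and the following results.

*Bernstein's inequality.* If the $\xi_j$ are independent and centered, with $|\xi_j|\le2$ and total variance at most $V$, then $\mathbb P(\sum\xi_j\ge t)\le\exp(-t^2/(2V+4t/3))$ for $t>0$.

*Rosenthal's (1970) inequality.* For i.i.d. centered $\xi_k$,
$$\mathbb E\Big|\sum_{k=1}^N\xi_k\Big|^6\le C\big(N^3(\mathbb E|\xi_1|^2)^3+N\,\mathbb E|\xi_1|^6\big).$$

*The van Trees inequality* (Gill and Levit, 1995). Let a real parameter have a compactly supported $C^1$ prior density with Fisher information $I_0$. In a regular model with Fisher information at most $I_1$, the Bayes quadratic risk is at least $1/(I_0+I_1)$.

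*Local asymptotic normality* (Ibragimov and Has'minskii, 1981, Chapter II). Let $q$ be absolutely continuous with $\mathcal I<\infty$. Then $h(s)\sim\mathcal Is^2/4$. If a triangular array satisfies $\max_j|d_j|\to0$ and $\sum_jd_j^2\to d^2$, then
$$\log\prod_j\frac{q(\epsilon_j-d_j)}{q(\epsilon_j)}=-\sum_jd_j\frac{q'}q(\epsilon_j)-\frac{\mathcal Id^2}2+o_{\mathbb P}(1),$$
and the sum is asymptotically $\mathcal N(0,\mathcal Id^2)$.

### 6.2 Proof of Theorem 1

In this subsection $C$ is numerical. Write $\lambda(u)=\lambda_{\hat\psi_u}$ and
$$\Omega=\{u\in\textstyle\bigcup_jU_j:\hat\lambda(u)\ge\delta\},\qquad F=f^*\mathbf 1_\Omega,\qquad \tilde F=F\lambda/\hat\lambda.$$
We restrict the $V_k$ to $\bigcup_jU_j$. Given $G_1$ and $G_2$, the functions $V_k$, $k\in G_3\cup G_4$, are i.i.d. By (2) their mean is $\tilde F$, and $|V_k|\le\mathbf 1_\Omega/\hat\lambda\le1/\delta$. Since $\mathbb E(\hat\lambda(u)-\lambda(u))^2\le1/N_0$,
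$$\mathbb E\|\tilde F-F\|_*^2\le\|f\|^2/(\delta^3N).\tag{6}$$

*Fluctuations of $c_j$.* Condition on $G_1,G_2,G_4$. Then $c_j$ is an average of $N_0$ i.i.d. variables $\langle V_k,e_j\rangle$, with mean $\tilde c_j=\langle\tilde F,e_j\rangle$ and modulus at most $|U_j|^{1/2}/\delta$. The function $u\mapsto e^{-iu\beta_k}V_k(u)$ is independent of $\beta_k$. Therefore
$$\mathbb E|\langle V_k,e_j\rangle|^2\le\frac1{\pi^2\delta^2}\iint|e_j(u)e_j(u')f^*(u-u')|\,du\,du'\le\frac1{\pi\delta^2}\int_{-|U_j|}^{|U_j|}|f^*|\le\frac{2\|f\|\,|U_j|^{1/2}}{\delta^2}.$$
Rosenthal's inequality, with $|U_j|\le N$ and $N\ge\delta^{-2}$, gives
$$\mathbb E|c_j-\tilde c_j|^6\le C\Big(\frac{\|f\|^3|U_j|^{3/2}}{\delta^9N^3}+\frac{\|f\|\,|U_j|^{5/2}}{\delta^{11}N^5}\Big)\le\frac{C(1+\|f\|^3)|U_j|^{3/2}}{\delta^9N^3}.$$
Put $\varrho_j=9|c_j-\tilde c_j|^6/s_j^4$. As $\sum_j|U_j|^{-1/2}\le C\delta^{-9/2}$, we get
$$\sum_j\mathbb E\varrho_j\le\frac{C(1+\|f\|^3)}{\delta^{16}N}.\tag{7}$$

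*Comparison with a filter.* Let $\hat c_j=c_j\mathbf 1_{|c_j|>2s_j}$. Suppose first that $|c_j-\tilde c_j|\le s_j$. If the coefficient is kept, its error is at most $s_j<|\tilde c_j|$. If it is removed, its error is $|\tilde c_j|\le3s_j$. When $|c_j-\tilde c_j|>s_j$, the error is at most $3|c_j-\tilde c_j|$. In all cases,
$$|\hat c_j-\tilde c_j|^2\le\min(|\tilde c_j|^2,9s_j^2)+\varrho_j.\tag{8}$$
By orthogonal projection on $e_j$,
$$\|(\hat F-\tilde F)\mathbf 1_{U_j}\|_*^2=\big(\|\tilde F\mathbf 1_{U_j}\|_*^2-|\tilde c_j|^2\big)+|\hat c_j-\tilde c_j|^2,$$
and the term in parentheses equals $\min_{z\in\mathbb C}\|(zy-\tilde F)\mathbf 1_{U_j}\|_*^2$.

Let $\tilde w=w(u_j)$ on $U_j$, and $\tilde w=0$ outside the blocks. Then $\tilde w\ge w$, and $\tilde w$ vanishes beyond $2m$. In (8), use the bound $9s_j^2$ if $u_j\le m$ and the bound $|\tilde c_j|^2$ otherwise. Summing over $j$,
$$\|\hat F-\tilde F\|_*^2\le\|\tilde wy-\tilde F\|_*^2+\frac{18\delta m}N+\sum_j\varrho_j.$$
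Moreover,
$$\mathbb E\|\tilde wy-\tilde F\|_*^2\le\mathbb E\|(1-\tilde w)\tilde F\|_*^2+\mathbb E\int_\Omega\frac{\tilde w^2}{\pi N_1\hat\lambda^2}\,du.$$
Since $\hat F$ vanishes outside $\Omega$, we have $\|\hat f-f\|^2=\|\hat F-F\|_*^2+\|f^*-F\|_*^2$. We pass from $F$ to $\tilde F$ and back by applying $(s+t)^2\le(1+\delta)s^2+2t^2/\delta$ twice. With (6) and (7), this yields
$$\mathbb E\|\hat f-f\|^2\le\frac{(1+\delta)^2}\pi\int_0^\infty\mathbb E\Big[(1-\tilde w\mathbf 1_\Omega)^2|f^*|^2+\frac{\tilde w^2\mathbf 1_\Omega}{N_1\hat\lambda^2}\Big]du+\frac{C\delta m}N+\frac{C(1+\|f\|^3)}{\delta^{16}N}.\tag{9}$$

*Quality of the selected rule.* Fix $u$ with $\tilde w(u)>0$, so that $\Lambda(u)\ge2\delta$. Apply Hoeffding's inequality with deviation $\delta^2$ to the $M$ averages over $G_1$ and to the average over $G_2$. It gives
$$\hat\lambda(u)\ge\Lambda(u)-3\delta^2\ge(1-3\delta/2)\Lambda(u)\ge\delta,$$
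except on an event of probability at most
$$3Me^{-\delta^5N/2}\le e^{-\delta^5N/4}\le\min\{C\delta^3,\ 4/(\delta^5N)\}.$$
On the exceptional event the bracket in (9) is at most $|f^*(u)|^2+1/(\delta^2N_1)$. After integration over $[0,2m]$, this contribution is absorbed by the last two terms of (9).

Outside the exceptional event, the bracket is at most $(1-w)^2|f^*|^2+(1+C\delta)\tilde w^2/(N\Lambda^2)$. Finally, by monotonicity and telescoping,
$$\int(\tilde w^2-w^2)\le\max_{u_j\le m}|U_j|\le1+\delta^3m.$$
Replacing $\tilde w$ by $w$ thus costs at most $C(\delta^{-2}+\delta m)/N$. This proves (4). $\square$

### 6.3 Proofs of Corollaries 2 and 3

Let $\epsilon=(\epsilon_0,\dots,\epsilon_{r-1})$ be a vector of errors and $p=\lfloor r/2\rfloor$. The differences $\epsilon_{j+p}-\epsilon_j$, $0\le j<p$, are i.i.d. and symmetric, and their sample median is $pT(\epsilon)$.

For $0<s\le\sigma$, cut the interval defining $\sigma$ into at most $2\sigma/s$ pieces of length at most $s$. By the Cauchy–Schwarz inequality, $\mathbb P(|\epsilon_p-\epsilon_0|\le s)\ge0.99^2s/(2\sigma)$. Hence $\mathbb P(\epsilon_p-\epsilon_0>s)\le1/2-0.245\,s/\sigma$, and Hoeffding's inequality gives
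$$\mathbb P\big(|T(\epsilon)|>x\sigma p^{-3/2}\big)\le2e^{-0.12x^2},\qquad0<x\le\sqrt p.\tag{10}$$
In particular $T(\epsilon)=O_{\mathbb P}(r^{-3/2})$ for every noise law.

Markov's inequality for the number of large differences also gives
$$\mathbb P(|T(\epsilon)|>\sigma/p)\le2\,\mathbb P(|\epsilon_p-\epsilon_0|>\sigma)\le0.04.$$
Using this bound if $p<36$, and (10) otherwise, we get $\mathbb P(|T(\epsilon)|>6\sigma p^{-3/2})\le0.04$.

Now take $r=n$, so that $p\ge J/6$. If $u\le J^{3/2}\Delta/(45\sigma)$, then $u/(4\Delta)\le p^{3/2}/(12\sigma)$, and
$$\Lambda(u)\ge(0.96\cos(1/2)-0.04)^2\ge1/2.$$
Corollary 2 follows from Theorem 1 with $w=\mathbf 1_{[0,m]}$. It is trivial for $N<8^6$, where $\hat f=0$.

In the rest of the paper we work in the setting of Section 2.4 and write $m=m_N$. Constants may depend on the fixed quantities.

**Lemma 7.** *(i) If $\liminf_N\inf_{0\le u\le cm}\Lambda(u)>0$ for some $c>0$, then $\widehat{\mathcal R}_N=O(1)$.*

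*(ii) If $\Lambda(mx)^2\ge e^{-\tau x^2}-o(1)$ uniformly on bounded sets of $x\ge0$, then $\limsup\widehat{\mathcal R}_N\le P(\tau)$.*

*Proof.* On $\mathcal A_b(L)$ we have $\|f\|^2\le L/(2\pi)$ and $\int_0^\infty u^{2b}|f^*|^2\le L/2$. For cut-offs of order $m$, the last two terms of (4) are uniformly $o(m/N)$, and $m/N=m^{-2b}$. For (i), take $w=\mathbf 1_{[0,cm/2]}$. For (ii), take $w=w_\tau(\cdot/m)$. Then
$$\limsup\widehat{\mathcal R}_N\le\frac{L}{2\pi\mu^{2b}}+\frac1\pi\int_0^\mu e^{\tau x^2}w_\tau^2\,dx.$$
By (5), the first term equals $\pi^{-1}\int_0^\mu e^{\tau x^2}w_\tau(1-w_\tau)dx$, so the sum is $P(\tau)$. $\square$

Corollary 3 follows from Lemma 7 and (10), since $\sqrt{\Lambda(u)}\ge\mathbb E\cos(uT(\epsilon)/(4\Delta))$ with $r=n$. $\square$

### 6.4 Notations and properties of the best rule

From here on the noise has a density $q$. Put $\bar h(s)=\sup_{|t|\le s}h(t)$. For $r\ge2$ and $\theta=(\theta_0,\theta_1)\in\mathbb R^2$, let $\ell_\theta\in\mathbb R^r$ be the arithmetic progression from $\theta_0$ to $\theta_1$, and let $|\theta|=\max(|\theta_0|,|\theta_1|)$. Denote by $p_\theta$ the density of $\epsilon+\ell_\theta$. Let $\Pi(\cdot\mid x)$ be the probability on $\mathbb R^2$ with density proportional to $\theta\mapsto p_\theta(x)$.

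The residual is $R=\epsilon-\ell_{(\epsilon_0,\epsilon_{r-1})}$. Given $R$, the pair $(\epsilon_0,\epsilon_{r-1})$ has density proportional to $\theta\mapsto p_0(R+\ell_\theta)$. Hence $\Pi(\cdot\mid\epsilon)$ is almost surely well defined. If $\Theta$ is drawn from it, then $\epsilon$ and $\epsilon'=\epsilon-\ell_\Theta$ are i.i.d. given $R$.

Let $S_r$ be the increment of the progression $\ell_\Theta$. Then $S_r=T(\epsilon)-T(\epsilon')$, which tends to $0$ in probability by (10). Put
$$\Phi_v=\mathbb E[e^{ivS_r}\mid\epsilon]=e^{ivT(\epsilon)}\,\overline{\mathbb E[e^{ivT(\epsilon)}\mid R]},\qquad\kappa_r(v)=\mathbb E|\Phi_v|,\qquad I_r(v)=\mathbb E|\Phi_v|^2.$$

**Lemma 8.** *(i) $I_r(v)=\mathbb E\cos(vS_r)\le\kappa_r(v)$.*

*(ii) $\kappa_r(v)$ is the maximum of $|\mathbb E\psi(\epsilon)|$ over rules of frequency $v$, and $\psi_{q,r,v}$ attains it.*

*(iii) $\kappa_{2r}(v+v')\ge\kappa_r(v)\kappa_r(v')$.*

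*(iv) For $v>0$, $\ \kappa_r(v)^2\le1-\big(1-\tfrac12\bar h(\pi(r-1)/v)\big)^{2r}$.*

*Proof.* Conditioning on $R$ gives $\mathbb E\Phi_v=\mathbb E|\Phi_v|^2$. Since $|\Phi_v|\le1$, this proves (i).

For any rule, $\psi e^{-ivT}$ is invariant under the addition of progressions. Its value at $\epsilon$ is therefore a function of $R$, bounded by $1$. Thus $|\mathbb E\psi(\epsilon)|\le\mathbb E|\mathbb E[e^{ivT(\epsilon)}\mid R]|=\kappa_r(v)$. Equality holds for $\psi_{q,r,v}(\epsilon)=\Phi_v/|\Phi_v|$, which proves (ii).

For (iii), multiply the best rules on the first $r$ and the last $r$ coordinates.

For (iv), let $\theta=(0,\pi(r-1)/v)$. Then $\psi(x+\ell_\theta)=-\psi(x)$, so
$$2\kappa_r(v)\le\|p_0-p_\theta\|_1\le2\Big(1-\Big(\int\sqrt{p_0p_\theta}\Big)^2\Big)^{1/2}.$$
It remains to note that $\int\sqrt{p_0p_\theta}=\prod_{j<r}(1-h(\pi j/v)/2)$. $\square$

**Lemma 9.** *Assume (B1). Let $r\in\{2,\dots,n\}$ and $s\in(0,1]$ depend on $N$, with $r\bar h(s)\to0$ and $r/s=O(N^{1-\eta})$ for some $\eta>0$. Then, uniformly in $u\ge0$,*
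$$\sqrt{\Lambda(u)}\ge\kappa_r\Big(\frac u{4\Delta\lfloor n/r\rfloor}\Big)-o(1).$$

*Proof.* Let $d=\lceil1/s\rceil$. Since $D\ge cN/\log^6N$, we have $rd/D\to0$. In particular $r,d\le D$ for large $N$.

Project $\sqrt q$ on the step functions of mesh $1/d$. The squared error is at most $\frac d2\int_{-1/d}^{1/d}h(t)dt\le\bar h(s)$. Removing the cells outside $[-D/d,D/d)$ makes a squared error at most $\mathbb P(|\epsilon_0|\ge D/d)=O(d/D)$.

The $2D$ remaining coefficients in the orthonormal basis of normalized indicators lie in $[0,1]$. Rounding them up to positive multiples of $D^{-2}$ makes a squared error at most $2D^{-3}$. Normalizing the result at most doubles its distance to $\sqrt q$. We obtain $g\in\mathcal H$ with $r\|\sqrt q-\sqrt g\|^2\to0$. Consequently
$$\varepsilon_N:=\|q^{\otimes r}-g^{\otimes r}\|_1\le2\sqrt r\,\|\sqrt q-\sqrt g\|\to0.$$
By Lemma 8(ii), applied to both $g$ and $q$, for every $v$,
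$$|\mathbb E_q\psi_{g,r,v}|\ge|\mathbb E_g\psi_{g,r,v}|-\varepsilon_N\ge|\mathbb E_g\psi_{q,r,v}|-\varepsilon_N\ge\kappa_r(v)-2\varepsilon_N.$$
The corresponding rule belongs to $\mathcal D(u)$ when $v=u/(4\Delta\lfloor n/r\rfloor)$. $\square$

### 6.5 A lower bound for known noise

**Proposition 10.** *Let the noise have a density, and let $r=r_N\to\infty$. Let $a\ge0$ be bounded, piecewise continuous and compactly supported on $[0,\infty)$, with $L_a:=2\int_0^\infty x^{2b}a(x)dx<L$. Then*
$$\mathcal R_N(r)\ge\frac1\pi\int_0^\infty\frac{a(x)}{1+a(x)I_r(mx/\Delta)}\,dx-o(1).$$

*Proof. Step 1: removing the intercept.* By projecting estimators on the ball $\{\|g\|^2\le L/(2\pi)\}$, we may assume that the loss is bounded. Take $\alpha$ uniform on $[-K,K]$ and independent of $\beta$. For one individual, let $W=(Y_j-Y_0)_{1\le j<r}$.

For every $f$, the law of $(Y_0,W)$ is within total variation $\mathbb E[1\wedge(|\epsilon_0|/2K)]$ of the product of the uniform law and the law of $W$. Let $K\to\infty$ with $N$ fixed. By convexity of the loss, it suffices to treat estimators based on $W_1,\dots,W_N$.

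*Step 2: a prior.* Fix $\eta\in(0,1/2)$ and $Q>2$. Let $f_0$ be the convolution of $Q^{-1}\mathbf 1_{[0,Q]}$ with a fixed $C^\infty$ density supported in $[0,1]$. Then $f_0\le1/Q$ and $\|f_0\|_b^2=O(1/Q)$. We take $Q$ so large that $\|f_0\|_b+\sqrt{L_a}<\sqrt L$.

Let $(\varphi_i)$ list the functions $\sqrt2\cos(u\,\cdot)$ and $\sqrt2\sin(u\,\cdot)$, where $u$ is a positive multiple of $2\pi/Q$ with $a(u/m)>0$. There are $O(m)$ of them. Write $v_i$ for the frequency of $\varphi_i$, and $a_i=a(v_i/m)$. Since $f_0^*$ vanishes at the nonzero multiples of $2\pi/Q$, the $\varphi_i$ are centered and orthonormal under $f_0$. Put
$$g_\vartheta=\sum_i\vartheta_i\varphi_i,\qquad f_\vartheta=f_0(1+g_\vartheta),\qquad\vartheta_i=\sqrt{a_i/N}\,\zeta_i.$$
The $\zeta_i$ are i.i.d. and centered with variance $1$. Their density is $C^1$, compactly supported, and has Fisher information at most $1/(1-\eta)$. A smoothly truncated and rescaled Gaussian density will do.

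We have $\|g'_\vartheta\|_\infty=O(N^{3/2})$. Hoeffding's inequality on a regular grid of $N^2$ points of $[0,Q]$ therefore gives $\|g_\vartheta\|_\infty=O_{\mathbb P}(\sqrt{m\log N/N})=o_{\mathbb P}(1)$.

Let $\Gamma$ be the Gram matrix of the $f_0\varphi_i$ for $\|\cdot\|_b$. As $f_0^*$ decreases rapidly, $|\Gamma_{ii'}|\le Cm^{2b}(1+|v_i-v_{i'}|)^{-2}$. The two diagonal entries of frequency $u$ add up to
$$2\int|f_0^*(z)|^2(1+(z+u)^2)^bdz\le\frac{4\pi}Qu^{2b}+o(m^{2b}),$$
uniformly over our frequencies. Hence $\|f_0g_\vartheta\|_b^2=\vartheta^\top\Gamma\vartheta$ has mean at most $L_a+o(1)$. Its variance is at most $CN^{-2}\sum_{i,i'}\Gamma_{ii'}^2=O(1/m)$.

Changing one coordinate within its range changes $\|g_\vartheta\|_\infty$ by $O(N^{-1/2})$ and $\|f_0g_\vartheta\|_b$ by $O(m^{-1/2})$. Let $E_i$ be the event that, for every value of $\vartheta_i$ in its range, $\|g_\vartheta\|_\infty\le\eta$ and $f_\vartheta\in\mathcal A_b(L)$. It depends only on the other coordinates, and we have shown that $\min_i\mathbb P(E_i)\to1$.

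*Step 3: the information.* Let $\mathbb E_0$ refer to the slope density $f_0$. The likelihood ratio of $W$ is $1+\mathbb E_0[g_\vartheta(\beta)\mid W]$. On $E_i$, the Fisher information of $W$ about $\vartheta_i$ is thus at most $\iota_i/(1-\eta)$, where
$$\iota_i=\mathbb E_0\big[\mathbb E_0[\varphi_i(\beta)\mid W]^2\big].$$
Observing $W$ is equivalent to observing $R$ and $Z=\beta+T(\epsilon)/\Delta$. The average of the two numbers $\iota_i$ of frequency $u$ is therefore
$$\mathbb E_0\big|\mathbb E_0[e^{-iuT(\epsilon)/\Delta}\mid Z,R]\big|^2=\sup_{|\chi|\le1}\mathbb E_0\Big[2\,\mathrm{Re}\big(e^{-iuT(\epsilon)/\Delta}\overline{\chi(Z,R)}\big)-|\chi(Z,R)|^2\Big].$$
The laws of $(Z,\epsilon)$ and $(\beta,\epsilon)$ are at $\mathbb L^1$ distance $\mathbb E\|f_0(\cdot-T(\epsilon)/\Delta)-f_0\|_1$, which tends to $0$ by (10). Replacing $Z$ by $\beta$, which is independent of $\epsilon$, shows that this average is $I_r(u/\Delta)+o(1)$, uniformly in $u$.

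*Step 4: conclusion.* By Bessel's inequality on $[0,Q]$,
$$\|\tilde f-f_\vartheta\|^2\ge\frac1Q\sum_i\Big(\int_0^Q(\tilde f-f_\vartheta)\varphi_i\Big)^2.$$
The integral $\int_0^Qf_\vartheta\varphi_i$ is affine in $\vartheta_i$, with slope $\int_0^Qf_0\varphi_i^2\ge1-2/Q$. Integrate the risk against the prior restricted to $\{f_\vartheta\in\mathcal A_b(L)\}$, and restrict the $i$-th term further to $E_i$. The van Trees inequality, given the other coordinates, yields
$$\mathcal R_N(r)\ge(1-o(1))\frac{(1-\eta)(1-2/Q)^2}{Qm}\sum_i\frac{a_i}{1+a_i\iota_i}.$$
By convexity, we may replace the two $\iota_i$ of each frequency by their average.

Since $I_r$ is the characteristic function of $S_r=o_{\mathbb P}(1)$, its oscillation on intervals of fixed length tends to $0$ uniformly. We may thus replace the sum by an integral, with two terms for each step $2\pi/(Qm)$ in $x$. Letting $\eta\to0$ and $Q\to\infty$ ends the proof. $\square$

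**Lemma 11.** *Let the noise have a density, and let $r=r_N\to\infty$.*

*(i) If $\limsup I_r(mx/\Delta)\le e^{-\tau x^2}$ for all $x>0$, then $\liminf\mathcal R_N(r)\ge P(\tau)$. In particular, we always have $\liminf\mathcal R_N(r)\ge P(0)$.*

*(ii) If $\mathcal R_N(r)=O(1)$, there are $c,c'>0$ such that, for large $N$, the set $\{x\in[0,c]:I_r(mx/\Delta)<c'\}$ has measure at most $c/10$.*

*(iii) If $\mathcal R_N(r)\to P(0)$, then $mS_r\to0$ in probability.*

*Proof.* For (i), take $a(x)=e^{\tau x^2}((\mu/x)^b-1)\mathbf 1_{[\eta,\mu]}(x)$ with $0<\eta<\mu$. Then $L_a<L$ by (5), and $a/(1+ae^{-\tau x^2})=e^{\tau x^2}w_\tau$ on $[\eta,\mu]$. Apply Proposition 10 and Fatou's lemma, then let $\eta\to0$.

For (ii), suppose that $\mathcal R_N(r)\le K$. Take $a=\mathbf 1_{[0,c]}/c'$ with $c'=2c^{2b+1}/L$, so that $L_a=L/(2b+1)$. On the set in question, the integrand of Proposition 10 is at least $1/(2c')$. The measure of this set is thus at most $(4\pi K+o(1))c^{2b+1}/L$. This is below $c/10$ if $c$ is small.

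For (iii), use the function $a$ of (i) with $\tau=0$. On $[\eta,\mu]$ we have $a/(1+aI)\ge w_0+w_0^2(1-I)$ for $0\le I\le1$. Proposition 10 then gives
$$\int_0^\mu w_0(x)^2\big(1-I_r(mx/\Delta)\big)dx\le2\eta+o(1).$$
As $\eta$ is arbitrary, the left side tends to $0$. It equals $\mathbb E\,\phi(mS_r/\Delta)$, where $\phi(y)=\int_0^\mu w_0(x)^2(1-\cos xy)dx$. This function is continuous, positive for $y\ne0$, and has a positive limit at infinity. The claim follows. $\square$

### 6.6 Proof of Theorem 4

The function $h$ is continuous, even, and positive away from $0$. Hence $\omega_r\to0$ and $\bar h(\omega_r)=h(\omega_r)=1/r$. By (B2) and the triangle inequality respectively, for large $r$,
$$\bar h(x\omega_r)\le Cx^\gamma/r\quad(0<x\le1),\qquad\bar h(x\omega_r)\le\lceil x\rceil^2/r\quad(x>0).\tag{11}$$
The first bound, with $x=\omega_{r'}/\omega_r$, implies $\omega_{r'}\le\omega_r\le C\omega_{r'}$ for $r\le r'\le2r$. The following lemma is proved in Section 6.7.

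**Lemma 12.** *Under (B2), $\Theta=O_{\mathbb P}(\omega_r)$ as $r\to\infty$. Consequently $S_r=O_{\mathbb P}(\omega_r/r)$.*

*Sufficiency.* Let $r$ be the largest integer in $[2,n]$ with $r/\omega_r\le m\log N$. It exists for large $N$ and tends to infinity. By (11), Lemma 9 applies with $s=\omega_r/\log N$. Together with Lemma 8(i), it gives
$$\sqrt{\Lambda(mx)}\ge\mathbb E\cos(x\xi_N)-o(1),\qquad\xi_N=\frac{mS_r}{4\Delta\lfloor n/r\rfloor},$$
uniformly in $x\ge0$. Since $r\lfloor n/r\rfloor\ge J/4$, Lemma 12 shows that $\xi_N=O_{\mathbb P}(m\omega_r/J)$.

If $r=n$, then $m\omega_r/J\le C/\rho_N$. If $r<n$, then $J/\omega_r\ge c(r+1)/\omega_{r+1}>cm\log N$. In both cases,
$$\xi_N=O_{\mathbb P}\big(1/\rho_N+1/\log N\big).$$
If $\liminf\rho_N>0$, then $\xi_N$ is tight, and Lemma 7(i) gives $\widehat{\mathcal R}_N=O(1)$. If $\rho_N\to\infty$, then $\xi_N\to0$ in probability, and Lemma 7(ii) gives $\limsup\widehat{\mathcal R}_N\le P(0)$.

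By Lemma 11(i), $P(0)-o(1)\le\mathcal R_N(J+1)\le\widehat{\mathcal R}_N$. So each condition on $\rho_N$ implies the stated property of $\widehat{\mathcal R}_N$, which in turn implies that of $\mathcal R_N(J+1)$.

*Necessity.* By Lemma 8(i) and (iv), for $x>0$,
$$I_{J+1}(mx/\Delta)^2\le1-\Big(1-\tfrac12\bar h(\pi\rho_N\omega_J/x)\Big)^{2(J+1)}.$$
Suppose that $\rho_N\to0$ along a subsequence. By (11), the right side tends to $0$ along it for every $x>0$. Lemma 11(ii) then shows that $\mathcal R_N(J+1)$ is unbounded.

Suppose that $\rho_N$ is bounded along a subsequence. By (11), the right side at $x=1$ stays away from $1$ along it. Thus $mS_{J+1}$ does not tend to $0$ in probability. By Lemma 11(iii), $\mathcal R_N(J+1)$ does not tend to $P(0)$. $\square$

### 6.7 Proof of Lemma 12

Write $\omega=\omega_r$, and take $r$ so large that $\omega\le1$. Since $\Theta=(\epsilon_0-\epsilon_0',\epsilon_{r-1}-\epsilon'_{r-1})$, the laws of $\Theta$ are tight, uniformly in $r$.

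For $z\in\mathbb Z^2$, let $\mathcal C_z=\omega z+[0,\omega)^2$, and let $\bar p_z$ be the average of $p_\theta$ over $\theta\in\mathcal C_z$. Let $\Theta^0$ be uniform on $\mathcal C_0$ and independent of $(\epsilon,\Theta)$. The vector $X=\epsilon+\ell_{\Theta^0}$ has density $\bar p_0$. Given $X$, the variable $\Theta^0+\Theta$ has law $\Pi(\cdot\mid X)$. So for $z\ne0$,
$$\mathbb P(\Theta^0+\Theta\in\mathcal C_z)=\int\frac{\bar p_0\,\bar p_z}{\sum_{z'}\bar p_{z'}}\le\int\min(\bar p_0,\bar p_z).\tag{12}$$

We bound the right side by the sum of the two error probabilities of a test. Let $q_j=q(\cdot-\ell_{\omega z}(j))$ and
$$\phi_j=\frac{q_j-q}{q_j+q},\qquad d_j=\int\frac{(q_j-q)^2}{q_j+q}\ge h(\ell_{\omega z}(j)),\qquad d=\sum_{j<r}d_j.$$
Then $|\phi_j|\le1$, $\int\phi_jq_j=-\int\phi_jq=d_j/2$ and $\int\phi_j^2(q+q_j)=d_j$.

Under $p_\theta$ with $\theta\in\mathcal C_0$, coordinate $j$ has a density $\tilde q$ with $\|\sqrt{\tilde q}-\sqrt q\|\le r^{-1/2}$. Therefore
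$$\|\phi_j\sqrt{\tilde q}\|\le\sqrt{d_j}+r^{-1/2},\qquad\Big|\int\phi_j(\tilde q-q)\Big|\le r^{-1/2}\big(2\sqrt{d_j}+r^{-1/2}\big).$$
Thus $\sum_j\phi_j(X_j)$ has mean at most $-d/2+2\sqrt d+1$ and variance at most $2d+2$. For $\theta\in\mathcal C_z$, the same bounds hold for its opposite. Testing by the sign of this sum, Bernstein's inequality bounds (12) by $Ce^{-cd}$.

Fix $K>1$. As $h$ is continuous and positive on $[1,K]$, (B2) extends to $0<s\le t\le K$, with a constant depending on $K$. At least $r/4$ entries of $\ell_{\omega z}$ have modulus at least $\omega|z|/2$. Hence $d\ge c_K|z|^\gamma$ whenever $2\le|z|\le K/\omega$.

On the event in (12), $|\Theta|$ and $\omega|z|$ differ by less than $\omega$. For $t\ge2$ we obtain
$$\mathbb P\big(|\Theta|>(t+1)\omega\big)\le\mathbb P(|\Theta|>K-1)+C\sum_{|z|\ge t}e^{-c\,c_K|z|^\gamma}.$$
Choosing first $K$ and then $t$ makes the right side arbitrarily small, uniformly in large $r$. $\square$

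### 6.8 Proof of Theorem 5

Since $h(s)\sim\mathcal Is^2/4$, (B2) holds and $\omega_r$ has order $r^{-1/2}$. The case $\tau=0$ is covered by Theorem 4, so we assume $\tau>0$.

For $t\in\mathbb R^2$, let $\mathcal L_r(t)=p_{t/\sqrt r}(\epsilon)/p_0(\epsilon)$. By local asymptotic normality, $\mathcal L_r(t)-\tilde{\mathcal L}_r(t)\to0$ in probability, where
$$\tilde{\mathcal L}_r(t)=\exp\big(t^\top\Xi_r-\tfrac12t^\top\Sigma t\big),\qquad\Sigma=\frac{\mathcal I}6\begin{pmatrix}2&1\\1&2\end{pmatrix},$$
and the score $\Xi_r$ converges in law to $\mathcal N(0,\Sigma)$.

For fixed $t$, the variables $\mathcal L_r(t)$ are nonnegative, have mean at most $1$, and converge in law to a variable of mean $1$. They are therefore uniformly integrable. Hence $\mathbb E[|\mathcal L_r(t)-\tilde{\mathcal L}_r(t)|\mathbf 1_{|\Xi_r|\le K'}]\to0$ for each $K'$. Dominated convergence in $t$ and tightness of $\Xi_r$ give
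$$\int_{|t|\le K}|\mathcal L_r-\tilde{\mathcal L}_r|\,dt\to0\quad\text{in probability, for each }K.$$
By Lemma 12, $\sqrt r\,\Theta$ is tight. Its conditional law given $\epsilon$, whose density is proportional to $\mathcal L_r$, is thus within total variation $o_{\mathbb P}(1)$ of $\mathcal N(\Sigma^{-1}\Xi_r,\Sigma^{-1})$.

Under this Gaussian law, the difference of the two coordinates has variance $12/\mathcal I$. Therefore, uniformly for bounded $y$,
$$\kappa_r(yr^{3/2})\to e^{-6y^2/\mathcal I},\qquad I_r(yr^{3/2})\to e^{-12y^2/\mathcal I}.$$
The second limit gives $I_{J+1}(mx/\Delta)\to e^{-\tau x^2}$. By Lemma 11(i), $\liminf\mathcal R_N(J+1)\ge P(\tau)$.

Since $n^{3/2}=O(m)$, Lemma 9 applies with $r=n$ and $s=n^{-1/2}/\log N$. Using $2n\sim J$, we get, uniformly for bounded $x$,
$$\Lambda(mx)^2\ge\kappa_n\Big(\frac{mx}{4\Delta}\Big)^4-o(1)=\exp\Big(-\frac{12m^2x^2}{\mathcal I\Delta^2(2n)^3}\Big)-o(1)=e^{-\tau x^2}-o(1).$$
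Lemma 7(ii) gives $\limsup\widehat{\mathcal R}_N\le P(\tau)$. $\square$

### 6.9 Proof of Theorem 6

By Lemma 11(i), only upper bounds on $\widehat{\mathcal R}_N$ are needed. Along the indices with $J^{3/2}\ge m\log N$, they follow from Corollary 3. We may thus assume that $J^{3/2}<m\log N$.

Take $s=J^{-1/\gamma}/\log N$. Then $J\bar h(s)\to0$. The condition $\gamma>2/(6b+1)$ is equivalent to $\frac23(1+1/\gamma)<2b+1$, so $J/s=O(N^{1-\eta})$ for some $\eta>0$. Lemma 9 therefore applies to any sequence $r$ with $2\le r\le n$.

(i) Let $c,c'$ be given by Lemma 11(ii), and call $y\in[-c,c]$ bad if $I_{r_N}(my/\Delta)<c'$. Since $I_{r_N}$ is even, the bad set has measure at most $c/5$. For each $|x|\le c/2$, there is thus $y\in[-c/2,c/2]$ such that neither $y$ nor $x-y$ is bad. By Lemma 8(i) and (iii),
$$\kappa_{2r_N}(mx/\Delta)\ge c'^2\qquad\text{for all }|x|\le c/2.$$
Since $2r_N\le n$, Lemma 9 with $r=2r_N$ and Lemma 7(i) give $\widehat{\mathcal R}_N=O(1)$.

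(ii) By Lemmas 11(iii) and 8(i), $\kappa_{r_N}(mx/\Delta)\to1$ uniformly for bounded $x$. Since $r_N\le n$, Lemma 9 with $r=r_N$ and Lemma 7(ii) give $\limsup\widehat{\mathcal R}_N\le P(0)$. $\square$
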